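# The Limits of Robust Planning in Network Games: A Square-Root Threshold for the Game-to-Real Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who plan with different models of a game incur a game-to-real gap, the difference between their realized and predicted costs. We ask whether some planning rule can keep this gap small while staying close to equilibrium. We study quadratic network games with $n$ players, actions in $[-1,1]$, a known interaction matrix $P$, and i.i.d. shock forecasts that agree entrywise to within $\delta$. A rule may use public randomness and unlimited computation, and is judged by its regret and gap averaged over players. If $\|P\|_2\le1$, both can be made $O(\delta^{2/3})$ for every $n$. We prove that under any fixed norm bound greater than one, the worst-case tolerance falls to $\delta=n^{-1/2+o(1)}$. For networks of bounded degree and unrestricted size with a $d$-dimensional shock, the worst-case tolerance under the same norm bound is of order $d^{-1/2}$. Thus, even on sparse networks, no solution concept has a robustness guarantee that vanishes with $\delta$ uniformly in the number of players.

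## I. Introduction

An agent that must commit to an action before observing others often solves a game and plays its own part of the solution. When each agent solves its own estimate of the game, the parts need not fit together. Ferguson, Maheshwari, Wu and Sastry [1] call the resulting error in predicted cost the *game-to-real gap*. They compute it for Nash planning in strongly monotone quadratic network games and show that it can be large. They then ask how agents might redesign their models, trading nominal performance for robustness.

A large gap under Nash planning may only mean that Nash planning is a poor choice. Agents could regularize their models, select among approximate equilibria, or coordinate through a public random signal. We therefore optimize over all planning rules and ask how closely the agents' models must agree for any rule to work.

Earlier work on this subject analyzes particular solution concepts. It covers the sensitivity of Nash equilibria [2], the stability of misaligned predictive controllers [3], Berk–Nash learning [4], and robust equilibria [5], [6]. Closer in method are the sensitivity lower bounds of Fleming and Yoshida [7] and Fleming, Hopkins and Yoshida [8]. These apply to all randomized algorithms for certain combinatorial problems under a single discrete edit. Our setting differs because equilibria exist for every value of a continuous parameter, and a game cannot reject an invalid encoding. Hardness proofs for fixed points meet the second difficulty with encoded paths [9], [10], most recently in the PCP theorem for PPAD [11]. We borrow that idea. Those theorems restrict computation, however, and our planners have no such restriction.

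Our contributions are as follows. Section II defines planning rules and their two performance measures. Section III-A obtains guarantees from two standard devices, damping and randomized rounding. The main result, Theorem 1, shows that rounding has the optimal worst-case exponent as soon as the interaction matrix may have norm above one. It also shows that rounding has the optimal dependence on the dimension of the shock, even at bounded degree. In particular, the monotonicity assumption of [1] cannot be relaxed by any fixed margin if one wants guarantees independent of network size. The lower bounds concern specially constructed directed networks with signed weights, and their constants are not optimized.

## II. Modeling Robust Planning

For a vector or array $x$, let $\|x\|$ be the root mean square of its entries. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are unnormalized, and $\|P\|_2$ is the operator norm. Let $[z]$ denote $z$ clipped to $[-1,1]$. The *degree* of a matrix is the largest number of nonzero entries in a row or column.

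### A. Network games

Player $i\in\{1,\dots,n\}$ chooses $u_i\in[-1,1]$ and has cost
$$J_i(u;\epsilon)=\tfrac12u_i^2-u_i\big((Pu)_i+\epsilon_i\big),\qquad P_{ii}=0 .$$
These are the costs of [1]. We bound the actions so that equilibria always exist and gaps cannot be inflated by rescaling. A *network* consists of $P$ and a compact convex set $\mathcal E\subseteq[-1,1]^n$ of possible shocks, both known to everyone.

Player $i$'s regret is $J_i(u;\epsilon)-\min_vJ_i(v,u_{-i};\epsilon)$, and $\operatorname{reg}(u;\epsilon)$ is its average over players. Strong convexity in the player's own action gives
$$\operatorname{reg}(u;\epsilon)\ge\tfrac12\|u-[Pu+\epsilon]\|^2, \tag{1}$$
$$\operatorname{reg}(u;\epsilon)\le\tfrac12\|\epsilon-\tilde\epsilon\|^2\quad\text{if $u$ is a Nash equilibrium for the shock $\tilde\epsilon$.} \tag{2}$$

### B. Planning rules and the game-to-real gap

**Definition 1.** A *planning rule* is a measurable map that assigns a profile $S(\epsilon)\in[-1,1]^n$ to each $\epsilon\in\mathcal E$ and each value of a public random seed.

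Player $i$ holds a forecast $\epsilon^{(i)}\in\mathcal E$, predicts $u^{(i)}=S(\epsilon^{(i)})$, and plays $u^{(i)}_i$. The realized profile is $u^\circ=(u_1^{(1)},\dots,u_n^{(n)})$. As in [1], players know their own costs, so player $i$'s true shock is $\epsilon_i^{(i)}$. Its game-to-real gap is
$$g_i=J_i(u^\circ;\epsilon^{(i)})-J_i(u^{(i)};\epsilon^{(i)})=u_i^{(i)}\big(P(u^{(i)}-u^\circ)\big)_i . \tag{3}$$

A *$\delta$-law* is a distribution on $\mathcal E$ whose support has $\ell_\infty$-diameter at most $\delta$. Forecasts are drawn from a $\delta$-law, independently of one another and of the seed.

**Definition 2.** The *nominal regret* and the *gap* of a rule are
$$\operatorname{Reg}(S)=\sup_{\epsilon\in\mathcal E}\mathbb E\operatorname{reg}(S(\epsilon);\epsilon),\qquad \operatorname{Gap}_\delta(S)=\sup_{\delta\text{-laws}}\mathbb E\,\frac1n\sum_i|g_i| .$$

Nash planning has zero nominal regret, and a constant rule has zero gap. The question is when both can be small.

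## III. Evaluating Planning Rules in Network Games

### A. Two robust rules

Fix a $\delta$-law and a point $\epsilon^0$ of its support. Adding and subtracting $S(\epsilon^0)$ in (3) and applying Cauchy–Schwarz gives
$$\mathbb E\,\frac1n\sum_i|g_i|\le2\|P\|_2\big(\mathbb E\|S(\epsilon)-S(\epsilon^0)\|^2\big)^{1/2}, \tag{4}$$
where $\epsilon$ is drawn from the law. The first rule is Tikhonov regularization.

**Proposition 1.** If $(P+P^\top)/2\preceq I$, then for each $\rho>0$ some deterministic rule has $\operatorname{Reg}\le\rho^2/2$ and $\operatorname{Gap}_\delta\le2\|P\|_2\,\delta/\rho$.

*Proof.* Let $S(\epsilon)$ be the equilibrium after $\rho u_i^2/2$ is added to each cost. The operator $(1+\rho)I-P$ is $\rho$-strongly monotone, so $S$ is well defined and $1/\rho$-Lipschitz. Also, $S(\epsilon)$ is an equilibrium of the original game for the shock $\epsilon-\rho S(\epsilon)$. Apply (2) and (4). ∎

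The second rule uses the random partition of Charikar et al. [15].

**Proposition 2.** If $\mathcal E$ has dimension $d$, then for each $\rho>0$ some rule has $\operatorname{Reg}\le\rho^2/2$ and $\operatorname{Gap}_\delta\le6\|P\|_2(\delta\sqrt d/\rho)^{1/2}$.

*Proof.* Work in the affine hull of $\mathcal E$ with the norm $\|\cdot\|$. The seed is an i.i.d. uniform sequence in a ball containing the $\rho$-neighborhood of $\mathcal E$. Round $\epsilon$ to the first point within distance $\rho$, and output the lexicographically least equilibrium for that point. Then (2) bounds the regret.

Two shocks at distance at most $\delta$ round differently with probability $\operatorname{vol}(B\triangle B')/\operatorname{vol}(B\cup B')$, where $B,B'$ are their $\rho$-balls. This is at most $2\delta v_{d-1}/(\rho v_d)\le2\delta\sqrt d/\rho$, where $v_d$ is the volume of the $d$-dimensional unit ball. Apply (4). ∎

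### B. Networks on which every rule fails

Since $d\le n$, rounding succeeds on networks of bounded norm when $\delta\ll n^{-1/2}$. One might expect much better, because a rule may abandon a small fraction of the players. For example, shared random rounding of each shock entry makes two forecasts agree on most entries, whatever $n$ is. The main theorem shows that no such method works in general.

**Theorem 1.** There are absolute constants $C,\Delta_0$, and for each $b>1$ a constant $c_b>0$, such that the following hold.

**(a)** For all large $n$ and all $\Delta_0\le\Delta\le\sqrt n$, there is an $n$-player network with $\|P\|_2\le b$ and degree at most $\Delta$ on which every planning rule satisfies
$$\max\{\operatorname{Reg},\operatorname{Gap}_\delta\}\ge c_b\frac{\log\Delta}{\log n}\qquad\text{at }\ \delta=C\sqrt{\frac{\Delta\log n}{n}} .$$

**(b)** For all large $d$, there is a network with $\|P\|_2\le b$, degree at most $\Delta_0$ and $\dim\mathcal E=d$ on which every planning rule satisfies
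$$\max\{\operatorname{Reg},\operatorname{Gap}_\delta\}\ge c_b\qquad\text{at }\ \delta=d^{-1/2}.$$

Both bounds remain true if only laws on two points are allowed and $|g_i|$ is replaced by the signed gap $g_i$.

Part (b) matches Proposition 2, which makes both quantities tend to zero when $\delta\sqrt d\to0$. Its networks are exponentially large in a power of $d$. Part (a) determines the exponent in terms of the number of players.

**Corollary 1.** Let $\mathcal V_b(n,\delta)$ be the supremum of $\inf_S\max\{\operatorname{Reg}(S),\operatorname{Gap}_\delta(S)\}$ over $n$-player networks with $\|P\|_2\le b$.

- If $b\le1$, then $\mathcal V_b(n,\delta)\le2\delta^{2/3}$ for every $n$.
- If $b>1$, then as $n\to\infty$, $\mathcal V_b(n,n^{-a})$ tends to zero for $a>1/2$ and stays bounded away from zero for $0\le a<1/2$.

*Proof.* Use Proposition 1 with $\rho=\delta^{1/3}$, Proposition 2 with $d\le n$, and Theorem 1(a) with $\Delta=n^{1/2-a}$. ∎

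### C. Construction of the networks

We first give a sparse linear system whose precise solutions cannot be selected stably. We then express that system through sign conditions on integer labels. Finally, we store each label in the actions of a group of players.

#### 1) A rigid linear system

We use the standard expansion of random biregular graphs [16]. For some $\beta\in(0,1/50)$ and all large $d$, there is a simple bipartite graph with $2d$ *variables* of degree 8 and $d$ *checks* of degree 16 in which each set $A$ of at most $\beta d$ variables has at least $5|A|$ neighbors. Counting edges shows that at least $|A|$ checks contain exactly one member of $A$.

By Hall's theorem, match each check to a distinct variable in it. Call the matched variables *dependent* and the other $d$ *free*. For $X\in\mathbb R^{2d}$ and dependent $i$, let $f_i(X)$ be $1/64$ times the sum of the other 15 variables in its check.

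Let $\gamma=d^{-C_1}$ for a large absolute constant $C_1$, and let $\Theta=[-\frac12,\frac12]^d$ be indexed by the free variables.

- $X$ is *legal* if $|X_i-f_i(X)|\le\gamma$ for all but $\beta d/8$ dependent $i$.
- $X$ *solves* $\theta\in\Theta$ if it is legal and $|X_i-\theta_i|\le1/20$ for all but $\beta d/8$ free $i$.
- $X\sim_tX'$ means that $|X_i-X_i'|\le t$ for all but $\beta d/2$ variables.

The next proof follows the overlap-gap method [13], with a positive-correlation step like that of Huang and Sellke [14].

**Lemma 1.** For large $d$, there is a random pair $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|_\infty\le d^{-1/2}$ such that every measurable $X:\Theta\to\mathbb R^{2d}$ satisfies
$$\Pr\big(X(\theta)\text{ solves }\theta,\ \ X(\theta')\text{ solves }\theta',\ \ X(\theta)\sim_\gamma X(\theta')\big)\le1-\tfrac1{200}.$$

*Proof.* Let $X,X'$ be legal and $t\ge\gamma$. Suppose $A=\{i:|X_i-X_i'|>t\}$ has size in $(\beta d/2,\beta d]$. At least $\beta d/4$ checks contain exactly one member of $A$ and hold within $\gamma$ for both vectors. In each such check, that member satisfies
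$$|X_i-X_i'|\le64(2\gamma+5t/4)\le208t .$$
Replacing $t$ by $208t$ therefore removes at least $\beta d/32$ variables from $A$. After at most 16 rounds, $|A|\le\beta d/2$.

So for legal vectors, $X\sim_tX'\sim_tX''$ implies $X\sim_{\Gamma t}X''$, where $\Gamma=2\cdot208^{16}$. Put $T=2d$ and choose $C_1$ so that $\Gamma^{\lceil\log_2T\rceil}\gamma\le1/20$. By repeated bisection, legal vectors satisfy
$$X^0\sim_\gamma X^1\sim_\gamma\dots\sim_\gamma X^T\quad\Longrightarrow\quad X^0\sim_{1/20}X^T. \tag{5}$$

Let $\omega^0$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$. Obtain $\omega^{j+1}$ from $\omega^j$ by adding an independent uniform element of $\{\pm d^{-1/2}\}^d$. Set $\theta^j=\frac12\cos\omega^j$ entrywise, and take $(\theta,\theta')=(\theta^0,\theta^1)$. Call a step *good* if the event in the lemma holds for it, and let $p$ be the probability of this.

The walk is reversible and goodness is symmetric. Hence the transition operator $\mathcal T$, restricted to good steps, is self-adjoint. As $T$ is even, the spectral theorem and Jensen's inequality give
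$$\Pr(\text{all $T$ steps are good})=\langle1,\mathcal T^T1\rangle\ge\langle1,\mathcal T1\rangle^T=p^T .$$
On this event, (5) yields $\|\theta^0-\theta^T\|^2\le(3/20)^2+\beta<0.05$.

The variables $(\theta_i^0-\theta_i^T)^2\in[0,1]$ are independent, with mean $\frac14(1-\cos^Td^{-1/2})\ge\frac14(1-e^{-1})>0.15$. Hoeffding's inequality gives $p^{2d}\le e^{-d/50}$, so $p\le e^{-1/100}$. ∎

#### 2) Expressing precision through labels

Fix $q=34$, $H=10^5$ and $\tau=1/40$. A *label system* has nodes $V$, labels $\Sigma=\{0,\dots,L-1\}$, and functions $\phi_v:\Sigma^V\to[-1,1]$. Each $\phi_v$ reads at most $q$ nodes, including $v$, and each node is read by at most $q$ functions. We require
$$\phi_v(\ell)=1\ \text{ if }\ell_v=0,\qquad \phi_v(\ell)=-1\ \text{ if }\ell_v=L-1. \tag{6}$$
Each coordinate of $\theta\in\Theta$ is assigned to its own node, and $\theta_v=0$ at the remaining nodes.

The *box* around $\ell$ is $\{\ell'\in\Sigma^V:\|\ell'-\ell\|_\infty\le H\}$. Node $v$ is *unbalanced* at $(\ell,\theta)$ if $\theta_v+\phi_v>\tau$ throughout this box, or $\theta_v+\phi_v<-\tau$ throughout it. Otherwise it is *balanced*.

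**Lemma 2.** There is an absolute $L_0$ such that, whenever $L\ge L_0$ and $L^k\ge\gamma^{-2}$ for an integer $k$, there are a label system with at most $8kd$ nodes and a map $\ell\mapsto X(\ell)$ with the following property. If at most $\beta d/64$ nodes are unbalanced at $(\ell,\theta)$, then $X(\ell)$ solves $\theta$. If in addition $|\ell_v-\ell_v'|\le6$ at all but $\beta d/64$ nodes, then $X(\ell)\sim_\gamma X(\ell')$.

Lemmas 2–4 are proved in the Appendix.

#### 3) Storing a label

A group of players will represent a distribution on $\Sigma$. We need an update whose only approximate fixed points are concentrated near one label, with constants independent of $L$. It must also move that label in a prescribed direction. The update below plays the role of the path-following maps of [9], [12].

Let $K(z)=\max\{0,1-z^2/10^4\}$. For a distribution $p$ on $\Sigma$, a drive $F\in[-1,1]$ and a sample size $m$, let $\nu(p,F)$ be the law of the following output.

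1. Draw $\ell_1,\dots,\ell_m$ independently from $p$, and set $\hat\sigma(z)=\frac1m\sum_rK(z-\ell_r)$.
2. Let $\hat z$ maximize $\hat\sigma$ among the labels $\ell_r+e\in\Sigma$ with $|e|\le100$. Break ties by the lexicographic order of $(r,e)$.
3. If $\hat\sigma(\hat z)\ge0.97$, let the step be $+2$ with probability $(1+F)/2$ and $-2$ otherwise. If $\hat\sigma(\hat z)<0.97$, let the step be $-2$.
4. Output the label nearest to $\hat z$ plus the step.

**Lemma 3.** For each integer $h\ge2$ and each $\kappa\in(0,10^{-5}]$, there are $\mu,\eta>0$ and $m$, independent of $L$, with the following property. Let $w\ge0$ be a vector on $\Sigma$ with $\|w\|_1\le1$, let $e_0$ be the unit mass at $0$, and put
$$p=\frac{w+\mu e_0}{\|w\|_1+\mu},\qquad \nu=\nu(p,F). \tag{7}$$
Suppose $\|w-\nu^h\|_1\le\eta$, where the power is entrywise. Then for some label $\ell$, both $p$ and $\nu$ give mass at least $1-\kappa$ to $[\ell-3,\ell+3]$. One can take $\ell=L-1$ if $F=1$, and $\ell=0$ if $F=-1$.

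#### 4) Computing with players

From now on, "bounded" and "fixed" mean independent of $d,k,L$. A *circuit of width $W$* acts on arrays in $[-1,1]^W$ through a bounded number of steps. Each step does one of the following:

- writes an array that does not depend on the inputs;
- applies a fixed Lipschitz function, with values in $[-1,1]$, entrywise to earlier arrays;
- applies a matrix of norm at most one to an earlier array and clips the result.

The degree of the circuit is the largest degree of its matrices.

Give each node $v$ a bounded number of state arrays, written collectively as $x_v$. A *target map* $G_v$ prescribes values for them. It depends only on $\theta_v$ and on the states of the nodes read by $\phi_v$. Distances between tuples of arrays are maxima of $\|\cdot\|$ over the tuple.

**Lemma 4.** There is an absolute $\eta_0>0$ such that every label system with $L$ a power of two has target maps and a measurable decoding $(x,\theta)\mapsto\ell$ with the following properties. Call $v$ *settled* if $\|x_v-G_v\|\le\eta_0$.

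1. If all nodes read by $\phi_v$ are settled, then $v$ is balanced.
2. If $v$ is settled at $(x,\theta)$ and at $(x',\theta')$, and $|\ell_v-\ell_v'|>6$, then $\|x_v-x_v'\|\ge1/4$.
3. Circuits of a common width compute the $G_v$ to within $\eta_0/4$ on all inputs.

The construction can be made with either **(a)** width $L^{O(1)}$ or **(b)** bounded degree.

### D. Proof of Theorem 1

*From circuits to a game.* Apply Lemma 4 to the system of Lemma 2, and make every entry of every array a player. Best responses are clipped affine functions. Hence input-independent arrays and the array with all entries $\theta_v$ can be supplied by shocks, and matrix steps by blocks of the interaction matrix.

By Cybenko's theorem [17], every continuous function on a cube is uniformly approximable by finite linear combinations of clipped affine functions. So each entrywise step can be implemented to any fixed accuracy with boundedly many extra arrays. Let the state players' best responses copy the circuit outputs.

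We obtain a matrix $P_0$ with zero diagonal and a shock $\epsilon_0(\theta)$. Each entry of the shock is a bounded constant or a coordinate of $\theta$. Each block row and block column of $P_0$ has boundedly many nonzero blocks, all of bounded norm. Thus $\|P_0\|_2=O(1)$. The degree is $L^{O(1)}$ in case (a) and bounded in case (b).

For a profile $x$ of this game, put $r=x-[P_0x+\epsilon_0(\theta)]$. Errors pass through boundedly many Lipschitz steps. With sufficiently accurate approximations,
$$\|x_v-G_v\|\le\eta_0/2+O(\|r_v\|),$$
where $r_v$ is the restriction of $r$ to the players of node $v$. Hence $O(kd\|r\|^2)$ nodes are unsettled, and at most $q$ times as many are unbalanced. Likewise, $O(kd\|x-x'\|^2)$ nodes have $\|x_v-x_v'\|\ge1/4$.

By Lemmas 2 and 4, the event in Lemma 1 therefore holds whenever $\|r\|^2+\|r'\|^2+\|x-x'\|^2$ is below a small absolute multiple of $1/k$. Here primes denote values at $\theta'$. It follows that, for an absolute $c_1>0$, every measurable map $\theta\mapsto x$ satisfies
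$$\mathbb E\big(\|r\|^2+\|r'\|^2+\|x-x'\|^2\big)\ge c_1/k . \tag{8}$$

*Reducing the norm.* Add a player $y_i$ who copies $x_i$, and set
$$P=\begin{pmatrix}tP_0&(1-t)I\\ I&0\end{pmatrix},\qquad \epsilon(\theta)=\begin{pmatrix}t\epsilon_0(\theta)\\0\end{pmatrix},\qquad\mathcal E=\epsilon(\Theta).$$
Choose $t=t(b)\in(0,1)$ so that $t\|P_0\|_2\le\min\{b-1,\frac14\}$ and all shocks lie in $[-1,1]$. Then $\|P\|_2\le b$ and $\dim\mathcal E=d$.

For $z\in[-1,1]$ and real $g$, we have $|z-[z+t(g-z)]|\ge t|z-[g]|$. Together with (1), this shows that each profile $u=(x,y)$ satisfies
$$\|x-y\|^2\le4\operatorname{reg}(u;\epsilon(\theta)),\qquad\|r\|^2\le8t^{-2}\operatorname{reg}(u;\epsilon(\theta)). \tag{9}$$

Fix a rule $S$. Apply (8) for each seed and average. By (9), some fixed pair $\theta,\theta'$ with $\|\theta-\theta'\|_\infty\le d^{-1/2}$ has
$$\mathbb E\|D_x\|^2\ge c_1/k-16t^{-2}\operatorname{Reg}(S), \tag{10}$$
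where $D=(D_x,D_y)=S(\epsilon(\theta))-S(\epsilon(\theta'))$.

*From instability to the gap.* Draw forecasts uniformly from $\{\epsilon(\theta),\epsilon(\theta')\}$. Given the seed, the plan has covariance matrix $DD^\top/4$. By (3) and independence, $g_i$ has conditional mean $D_i(PD)_i/4$. Using the inner product of $\|\cdot\|$, the average of these means is
$$\tfrac18\big(t\langle D_x,P_0D_x\rangle+(2-t)\langle D_x,D_y\rangle\big)\ge\tfrac1{32}\|D_x\|^2-\tfrac18\|D_x-D_y\|^2 .$$
By (9), the expected average signed gap is at least $\frac1{32}\mathbb E\|D_x\|^2-2\operatorname{Reg}(S)$. Combined with (10), this shows that either $\operatorname{Reg}(S)$ or that gap is at least $c/k$, where $c>0$ depends only on $b$.

*Parameters.* For (b), take $k=1$ and $L$ the least power of two above $\gamma^{-2}$.

For (a), both the degree and the number of players per node are at most $C_2L^{C_2}$, for an absolute $C_2$. Let $L$ be the largest power of two with $C_2L^{C_2}\le\Delta$. A large $\Delta_0$ ensures $L\ge L_0$. Take
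$$d=\Big\lfloor\frac n{C_3\Delta\log n}\Big\rfloor,\qquad k=\Big\lceil\frac{2C_1\log d}{\log L}\Big\rceil=O\Big(\frac{\log n}{\log\Delta}\Big).$$
For large $C_3$ there are at most $8kd\Delta\le n$ players.

To reach exactly $n$, take as many disjoint copies as fit, all with the same $\theta$, and add isolated players. The copies contain at least half of the players, and isolated players have zero gap. A rule for the union, restricted to a uniformly random copy, is a rule for one copy. So the bound loses at most a factor of two. ∎

**Remark 1.** The same lower bounds hold, with a smaller $c_b$, for the expected average regret of the realized profile $u^\circ$ under the worst $\delta$-law. Under a point mass, this regret is the nominal regret at that shock. Under the two-point law above, the copying players alone contribute at least
$$\tfrac1{16}\mathbb E\|y-x'\|^2\ge\tfrac1{32}\mathbb E\|D_x\|^2-\tfrac14\operatorname{Reg}(S).$$
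This version also covers players who use different solution concepts, because any collection of individual strategies forms the coordinates of one planning rule.

## IV. Conclusion

In monotone networks of bounded norm, damping controls the average game-to-real gap at every size. Once the interaction matrix may have norm above one, the worst case requires forecasts that agree to within $n^{-1/2+o(1)}$, whichever rule is used. At bounded degree we obtain two bounds: a loss of order $1/\log n$ at $\delta$ of order $\sqrt{\log n/n}$, and a constant loss at arbitrarily small $\delta$ on much larger networks. We have not shown that bounded degree, constant loss and the exponent $1/2$ in $n$ can hold together. The composition methods of [11] may help with that question.

## Appendix

### Proof of Lemma 2

A node with label $\ell$ has *value* $-2+4\ell/(L-1)$. Values vary by $O(1/L)$ on a box. A node *tracks* a function $g:\Sigma^V\to[-1,1]$ if $\phi_v$ is the sign of $g$ minus its value. Such a node satisfies (6). If it is balanced, then throughout the box its value differs from $g$ by at most $O(1/L)$ plus the variation of $g$ on the box.

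Let $M=\lfloor c_0L\rfloor$, where $c_0$ is a small absolute constant. Implied constants below do not depend on $c_0$. Take $L_0$ large enough, and in particular so that $M\ge\max\{10,\sqrt L\}$.

*Digits.* Each variable has a leading node with value $y$. It also has $k$ pairs of digit nodes, whose values form complex numbers $z_1,\dots,z_k$. Put $a_0=y$, and let $a_j$ be the argument of $z_j$ nearest to $Ma_{j-1}$. Break ties upward, and give $0$ the arguments $2\pi\mathbb Z$. Decode the variable as $X=a_k/M^k$.

The two nodes of $z_j$ track the real and imaginary parts of $\exp(\mathrm iMa_{j-1})$. Since $M$ is an integer, this depends only on $z_{j-1}$, or on $y$ when $j=1$.

If the digit nodes of a variable are balanced, then on the box
$$a_j\text{ varies by }O(1/L),\qquad a_j-Ma_{j-1}=O(c_0). \tag{11}$$
To see this, suppose $a_{j-1}$ varies by $O(1/L)$, as $a_0$ does. Then $Ma_{j-1}$ varies by $O(c_0)$, and balance keeps $z_j$ within $O(c_0)$ of $\exp(\mathrm iMa_{j-1})$. Thus $a_j$ is a single branch of the argument on a small disc centered on the unit circle. It varies by at most twice as much as $z_j$, so the constants do not grow with $j$.

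By (11), $X=y+O(c_0/M)$, and $X$ varies on the box by at most $M^{-k}\le\gamma$.

*Free variables.* Assign $\theta_i$ to the leading node of free variable $i$, and give that node $\phi_v=-[y]$. If the variable's nodes are balanced, then $|\theta_i-[y]|\le\tau+O(1/L)$. Hence $|y|<1$ and $|X_i-\theta_i|\le1/20$.

*Dependent variables.* For the check matched to variable $i$, put
$$R_j=\sum_{u\ne i}a_j^u-64a_j^i,$$
where $u$ ranges over the other variables of the check. Then $R_k=64M^k(f_i(X)-X_i)$.

Add carry nodes with values $s_0,\dots,s_k$, where $s_j$ tracks $[t_j]$. Here $t_0=R_0$, and for $j\ge1$, $t_j$ is the number congruent to $R_j$ modulo $2\pi$ that is nearest to $Ms_{j-1}$. This depends only on $s_{j-1}$ and the 32 digit nodes of level $j$. The leading node of $i$ tracks $[y+s_k]$.

Suppose the carry nodes and all nodes of the check's variables are balanced. We claim that $s_j=[R_j]+O(1/L)$ on the box, uniformly in $j$. This is clear for $j=0$. Assume it for $j-1$, and consider any point of the box.

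- If $|R_{j-1}|\le1$, then (11) gives $Ms_{j-1}=R_j+O(c_0)$, so $t_j=R_j$.
- Otherwise $t_j$ and $R_j$ both exceed one in absolute value and have the same sign.

So $[t_j]=[R_j]$ throughout the box. This function varies by $O(1/L)$ by (11), and balance proves the claim.

Balance of the leading node gives $y=[y+s_k]+O(1/L)$. Suppose $y+s_k>1$. Then $y=1+O(1/L)$, while $|f_i(X)|\le\frac{15}{64}\cdot2.1<\frac12$. Hence $R_k<-1$ and $s_k=-1+O(1/L)$, a contradiction. The case $y+s_k<-1$ is symmetric. Therefore $s_k=O(1/L)$, so $R_k=O(1/L)$ and $|X_i-f_i(X)|\le M^{-k}\le\gamma$.

There are $2d(2k+1)+d(k+1)\le8kd$ nodes, and both reading bounds hold with $q=34$. One unbalanced node spoils at most one variable and eight checks, which proves the first assertion. The second follows because each $X_i$ depends only on its own nodes and varies by at most $\gamma$ on the box when they are balanced. ∎

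### Proof of Lemma 3

Take $\mu=\kappa\,100^{-h}/4$. Let $\sigma(z)=\sum_\ell p(\ell)K(z-\ell)$ and $\sigma^*=\max_\Sigma\sigma$. For small $\zeta>0$, put
$$Z=\{z\in\Sigma:\sigma(z)\ge\sigma^*-\zeta\}.$$
Since $K$ has total variation 2, $\sup|\hat\sigma-\sigma|$ is at most twice the uniform error of the empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, that error exceeds $\zeta/4$ with probability at most $2e^{-m\zeta^2/8}$. Choose $m$ so that this is at most $\zeta$. Then, with probability at least $1-\zeta$, we have $\sup|\hat\sigma-\sigma|\le\zeta/2$ and $\hat z\in Z$.

Below, $o(1)$ tends to zero with $\zeta,\eta$, for fixed $h,\kappa$ and uniformly in $L,w,F$. We use three facts.

**(i)** If $\nu(A)=1-o(1)$, then $p(A\cup\{0\})=1-o(1)$. If also $|A|\le100$, then $p(A)\ge1-\kappa$. Indeed, $w(A^c)\le\nu(A^c)+\eta$. In the second case $\|w\|_1\ge100^{-h}-o(1)$, so the added mass at $0$ in (7) is at most $\kappa/2$.

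**(ii)** $\sigma^*\ge\max p$, and $\max p$ is bounded below in terms of $h,\kappa$. If $\|w\|_1\le\mu$, then $p(0)\ge1/2$. Otherwise $\max\nu\ge\|\nu^h\|_1\ge\mu-\eta$, so $\max p\ge((\mu-\eta)^h-\eta)/2$.

**(iii)** If all but mass $e$ of $p$ lies strictly to the right of $z$, then $\sigma(z+1)\ge(1+10^{-4})(\sigma(z)-e)$. The mirror statement holds on the left. This follows from $K(j-1)\ge(1+10^{-4})K(j)$ for integers $j\ge1$.

*Moving left.* Suppose the step is $-2$ with probability $1-o(1)$. If $z=\max Z\ge1$, then $\nu$ gives mass $1-o(1)$ to labels below $z$. By (i), so does $p$. Now (iii) gives $\sigma^*\ge(1+10^{-4})(\sigma^*-o(1))$, contradicting (ii). So $Z=\{0\}$, and then $p(0)=1-o(1)$ and $\sigma^*=1-o(1)$.

If $\sigma^*<0.95$, the step is $-2$ with probability $1-o(1)$, which we have just shown forces $\sigma^*=1-o(1)$. Hence $\sigma^*\ge0.95$ in all cases.

*Concentration.* For $z,z'\in Z$, some label $j$ has $K(z-j)+K(z'-j)\ge1.8$. This forces $|z-z'|\le64$. Let $A$ be the set of labels within 2 of the interval spanned by $Z$. It has diameter at most 68, and $p(A)\ge1-\kappa$ by (i).

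Let $\bar\ell$ be the mean of $p$ conditioned on $A$. For $z\in A$,
$$\sigma(z)=\text{const}-10^{-4}p(A)(z-\bar\ell)^2+e(z),\qquad0\le e(z)\le\kappa .$$
Comparing $z\in Z$ with the integer nearest to $\bar\ell$ gives
$$(z-\bar\ell)^2\le\tfrac14+10^4(\kappa+\zeta)/p(A)<1 .$$
Hence $Z\subseteq\{\ell,\ell+1\}$, where $\ell=\min Z$. So $\nu$, and by (i) also $p$, gives mass at least $1-\kappa$ to $[\ell-3,\ell+3]$.

*The drive.* It follows that $\sigma^*>0.99$, so with probability $1-o(1)$ the step is governed by $F$. If $F=-1$, the argument for moving left gives $\ell=0$. If $F=1$ and $\ell<L-1$, then (i) gives $p([\ell+1,\ell+3])\ge1-\kappa$. By (iii),
$$\sigma(\ell+1)\ge(1+10^{-4})(\sigma^*-\zeta-\kappa)>\sigma^*,$$
a contradiction. ∎

### Proof of Lemma 4(a)

*Targets.* Identify $\Sigma$ with $\mathbb F_2^{\log_2L}$, and let $\chi_\ell$ be its characters. Node $v$ holds a table $x_v:\Sigma\to[-1,1]$ with Fourier coefficients $\hat x_v$. Put $w_v=\hat x_v^4$, and define $p_v$ by (7), with $h=4$ and $\kappa=10^{-5}$. Let $\Phi_v$ be the mean of $\phi_v$ when labels are drawn independently from the $p_u$. Set
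$$F_v=\Big[\frac2\tau(\theta_v+\Phi_v)\Big],\qquad\nu_v=\nu(p_v,F_v),\qquad G_v=\sum_\ell\nu_v(\ell)\chi_\ell . \tag{12}$$
Arrays may have extra indices. A state array then represents its average over those indices, and targets are constant in them. Averaging does not increase distances.

If $v$ is settled, Parseval's identity gives $\|\hat x_v-\nu_v\|_2\le\eta_0$, so $\|w_v-\nu_v^4\|_1\le4\eta_0$. For small $\eta_0$, Lemma 3 applies. Let $\ell_v$ be the least label satisfying its conclusions, and put $\ell_v=0$ at unsettled nodes.

For property 1, suppose $\theta_v+\phi_v>\tau$ throughout the box. Then $\theta_v+\Phi_v\ge\tau-2q\kappa\ge\tau/2$. So $F_v=1$ and $\ell_v=L-1$, contradicting (6). The other sign is symmetric.

For property 2, $\nu_v$ and $\nu_v'$ concentrate on disjoint sets of at most seven labels. Hence $\|x_v-x_v'\|\ge(1-2\kappa)/\sqrt7-2\eta_0\ge1/4$.

*Circuits.* Expand each sample in (12) into the two terms of (7). All denominators are bounded away from zero. So $G_v(s)$ is a fixed Lipschitz function of $\theta_v$ and of boundedly many *forms*
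$$Y(s)=\sum_{\ell_1,\dots,\ell_r}\psi(\ell_1,\dots,\ell_r;s)\,w_{v_1}(\ell_1)\cdots w_{v_r}(\ell_r). \tag{13}$$
Here the *kernel* satisfies $|\psi|\le1$, and $r\le Q:=\max\{m,q\}$.

To compute (13), form
$$A_u(t)=\mathbb E_{t'}\,x_u(t')x_u(t+t'),\qquad B(t_1,\dots,t_r)=\prod_jA_{v_j}(t_j).$$
The Fourier coefficients of $B$ are $\prod_j\hat x_{v_j}(\ell_j)^2$, and they sum to at most one. Let $B_s$ be obtained by multiplying these coefficients by $\psi(\cdot\,;s)$. This operation is a linear contraction, and $|B_s|\le1$. By Parseval's identity, $Y(s)=\mathbb E[BB_s]$.

The remaining operations are products, averages and permutations of indices. All arrays can be indexed by $\Sigma^{Q+1}$. ∎

### Proof of Lemma 4(b)

We replace the dense Fourier multiplier using long codes [18]. For a finite alphabet $\Lambda\supseteq\Sigma$, specified below, a table is now a function $x:\{\pm1\}^\Lambda\to[-1,1]$. Its weights are $w(\lambda)=(\mathbb E_t\,x(t)t_\lambda)^2$, and they sum to at most one. The target for a law $\nu$ on $\Lambda$ is $s\mapsto\sum_\lambda\nu(\lambda)s_\lambda$.

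*Step 1: forms computable at bounded degree.* Call a kernel *simple* if, for each $s$, its value is determined by a bounded number of tests of two kinds:

- a yes/no question about one argument;
- an equality between a function of one argument and a function of another.

We claim that a form (13) over $\Lambda$ with a simple kernel can be computed to any fixed accuracy by a circuit of bounded degree.

Replace each equality by equality of $j$-bit hashes under a uniformly random function $\omega$. After averaging over $\omega$, this changes the form by $O(2^{-j})$. For fixed $s,\omega$, the new kernel is a function of boundedly many bits, each depending on one argument. Its Fourier expansion in these bits has boundedly many terms $c\prod_ig_i(\lambda_i)$, with $|c|\le1$ and $g_i\in\{\pm1\}^\Lambda$. So it suffices to compute $\sum_\lambda w(\lambda)g(\lambda)$ for $g$ depending on $(s,\omega)$.

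Let $\xi\in\{\pm1\}^\Lambda$ have independent entries with small dyadic mean $\rho$. With entrywise products,
$$B_\rho:=\mathbb E_{t,\xi}\,x(t)x(tg\xi)=\sum_{A\subseteq\Lambda}\hat x(A)^2\rho^{|A|}\prod_{\lambda\in A}g(\lambda).$$
Thus $(B_\rho-B_0)/\rho$ is within $\rho$ of the desired sum.

Index the arrays by $s$, $\omega$, $t$ and the uniform bits generating $\xi$. The map $t\mapsto tg\xi$ permutes this index set. So every matrix used is a permutation or an average over some indices. On any finite set, the averaging operator is within any fixed operator-norm distance of a symmetric stochastic matrix of bounded degree, namely a power of an expander walk [19]. Substituting these matrices proves the claim.

*Step 2: the main tables.* Restrict the weights of node $v$'s main table to $\Sigma$. Define $p_v,F_v,\nu_v$ and the decoded label as in part (a), now with $h=2$. The constant $\kappa$ and the quantity $\Phi_v$ are chosen below.

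The sampling rule of Lemma 3 has simple kernels. Its empirical scores depend only on which equalities $\ell_r+e=\ell_{r'}$ hold for $|e|\le200$. Its output is some $\ell_r+e$ with $|e|\le102$. Membership of this label in $\Sigma$, and the sign $s_{\ell_r+e}$, are questions about one argument.

The kernel $\phi_v$ need not be simple. We therefore let auxiliary tables assemble its inputs one bit at a time, following the idea of an encoded computation path in [10], [11]. Repeating inputs if necessary, suppose $\phi_v$ reads $u_1,\dots,u_q$.

*Step 3: assembling a fixed input.* For $a\in\Sigma^q$, concatenate the binary expansions of $a_1,\dots,a_q$ and append three zeros. Let $L'-1$ be the total length, and let $\pi_i(a)$ be the prefix of length $i$, for $0\le i<L'$. Let $\Lambda$ consist of $\Sigma$ and all pairs of a label and a bit string of length less than $L'$.

Given $q$ auxiliary tables with weights $w_1,\dots,w_q$, put
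$$w^a(i)=\prod_{j=1}^qw_j\big(a_j,\pi_i(a)\big).$$
Define $p^a,\nu^a$ by (7) on $\{0,\dots,L'-1\}$, with $F=1$ and with the constants of Lemma 3 for $h=2q$ and accuracy $10^{-5}$. The target of table $j$ and a scalar *report* are
$$s\mapsto\sum_i\nu^a(i)\,s_{(a_j,\pi_i(a))},\qquad\sum_{i\ge L'-4}p^a(i)\,\tilde\phi_v(a), \tag{14}$$
where $\tilde\phi_v$ is $\phi_v$ rounded to a multiple of $10^{-3}$.

If each table is within $\eta'$ of its target, then $\|w^a-(\nu^a)^{2q}\|_1\le2q\eta'$. For small $\eta'$, Lemma 3 concentrates $p^a$ on the last four positions. The report is then within $10^{-3}+10^{-5}$ of $\phi_v(a)$.

The quantities (14) are fixed Lipschitz functions of boundedly many forms in $w_1,\dots,w_q$, with $q$ arguments for each sample from $w^a$. The kernels are simple even when $a_1,\dots,a_q$ are regarded as further arguments, for the following reasons.

- Arguments $(b_j,\pi^j)$, $j\le q$, represent a position $i$ exactly when $b_j=a_j$ for all $j$, the strings $\pi^j$ coincide, and each $\pi^j$ agrees with $b_j$ in block $j$ and with the final zeros wherever it is defined.
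- Bounded differences between positions are detected by equalities between shifted string lengths.
- A prefix within 102 positions of a sample is determined by any one of its strings, the displacement, and the next 102 bits. Each such bit is found by asking each of the $q$ arguments whether the bit lies in its block and equals one. For a sample from $e_0$, ask the $a_j$ instead.
- At positions $i\ge L'-4$, the value $\tilde\phi_v(a)$ can be read from a single string, and it has boundedly many possible values.

*Step 4: supplying the input.* We use the averaging device familiar from [20]. For $o\in\{0,\dots,H-1\}$, let $\lfloor\ell\rfloor_o$ be the largest label at most $\ell$ that is congruent to $o$ modulo $H$, or $0$ if there is none.

Give node $v$ a separate set of $q$ auxiliary tables for each $o$. In (14), replace every underlying form by its mean over $a_j=\lfloor\ell_j'\rfloor_o$, where the $\ell_j'$ are drawn independently from $p_{u_j}$. Let $\Phi_v$ be the average of the $H$ resulting reports. All targets are now fixed Lipschitz functions of $\theta_v$ and of forms with simple kernels. Step 1 gives property 3.

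Suppose $u_1,\dots,u_q$, which include $v$, are settled. Lemma 3 concentrates each $p_{u_j}$ within 3 of $\ell_{u_j}$, whatever the drives are. For all but $6q$ offsets, each of these windows rounds to a single label. For such an offset, each averaged form is within $2q\kappa$ of its value at $a=(\lfloor\ell_{u_j}\rfloor_o)_j$, a point of the box around $\ell$.

Choose $\kappa$ after the constants of Step 3, and then choose $\eta_0$. If both are small enough, Step 3 applies at each such offset, and its report is within $2\cdot10^{-3}$ of $\phi_v(a)$. If $\theta_v+\phi_v>\tau$ throughout the box, then
$$\theta_v+\Phi_v\ge\tau-2\cdot10^{-3}-12q/H>\tau/2 .$$
The other sign is symmetric. Properties 1 and 2 now follow exactly as in part (a). ∎
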